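# Stein's Paradox under Every Adaptive Gaussian Linear Design with Bounded Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a fixed Gaussian design, shrinking three or more experimental estimates toward observational ones lowers the risk whatever the confounding. We ask whether this remains true when experiments are chosen adaptively. We consider linear experiments with Gaussian noise of known variance whose final information matrix lies between $I$ and $\rho I$. The sampling and stopping rules are otherwise arbitrary. We prove that under every such design, least squares is inadmissible for quadratic loss if and only if the dimension $d$ is at least three. In that case its risk can be reduced at every $\theta$ by $c(\rho)\,d^2/(d+|\theta|^2)$, the order of the James–Stein gain. The proof rests on a Sobolev inequality that holds uniformly over adaptive designs. The improved estimator may depend on the sampling rule. For estimators that use only the final estimates and their standard errors, the critical dimension is no longer three. When each intervention receives a pilot and at most one follow-up, such an estimator can dominate under all sampling rules if $d\ge10\rho$, and cannot if $d\le\rho/80$.

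## 1 Introduction

A platform that evaluates many advertising campaigns typically has a cheap but confounded estimate of every effect, and a limited budget for randomized experiments. Liu et al. (2026) propose to shrink experimentally de-biased estimates toward the observational ones, and to choose the experiments adaptively. The case for shrinkage goes back to Stein (1956) and James and Stein (1961): in three or more dimensions it lowers the risk even when its target is badly wrong. The supporting risk calculations treat the experimental estimator as Gaussian with a fixed covariance. Outcome-dependent sampling invalidates them, and the consequences can be large. In Section 4 a simple follow-up rule makes the usual shrinkage estimator 31% worse than not shrinking.

We study **whether a uniform improvement still exists after adaptive sampling** and **what the analyst must know in order to obtain it**.

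Brown (1966) extended Stein's theorem to general location problems, and Brown (1971) connected admissibility in the Gaussian model to the recurrence of a diffusion. These arguments use translation invariance or a fixed Gaussian law, and an adaptive experiment need have neither. The sequential results of Takada (1984) and Ghosh et al. (1987) concern particular stopping rules with a common sample size for all coordinates. Rosenman et al. (2020) prove dominance results for combining observational and experimental data under a fixed design. Adaptive sampling is known to bias sample means (Nie et al., 2018; Shin et al., 2019), and Dimmery et al. (2019) and Adusumilli et al. (2026) study empirical Bayes methods for adaptive experiments. Closest to our question, Rosenman and Hunter (2026) combine Stein-type estimators with adaptive allocation. Their dominance conditions assume that adaptivity leaves the estimates approximately normal. We know of no earlier dominance theorem for general adaptive designs.

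We make three contributions, all for Gaussian noise with known variance.

1. We prove Stein's theorem for every adaptive linear design whose information is bounded above and below, with a risk reduction of the James–Stein order.
2. We give explicit dominating estimators that do not use the sampling rule, when the design has a fixed pilot or the dimension is large.
3. For pilot and follow-up designs, we find the critical dimension, up to a constant factor, for estimators that depend on the data only through the likelihood function. It is proportional to the ratio of the largest to the smallest sample size.

Section 2 sets up the problem and Section 3 states the results. Section 4 applies them to campaign measurement, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Background

### 2.1 Notation and setup

Let $\theta\in\mathbb R^d$ be unknown. Let $\omega$ collect any observed randomization and exogenous contexts; its law does not depend on $\theta$. In round $i=1,\dots,T$, a *design* chooses $x_i\in\mathbb R^d$ as a measurable function of $(\omega,Y_1,\dots,Y_{i-1})$ and observes
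$$Y_i=x_i^\top\theta+\varepsilon_i .$$
The $\varepsilon_i$ are independent standard normal variables, independent of $\omega$. Known variances are absorbed into $x_i$, and stopping early means setting the remaining $x_i$ to zero. None of our constants depends on $T$. The laws $P_\theta$ of the data are mutually absolutely continuous.

The information matrix, the least squares estimator and the score are
$$V=\sum_i x_ix_i^\top,\qquad \hat\theta=V^{-1}\sum_i x_iY_i,\qquad M=\sum_i x_i\varepsilon_i=V(\hat\theta-\theta).$$
A design is **$\rho$-bounded** if $I\preceq V\preceq\rho I$ almost surely. A linear change of parameter reduces the condition $V_0\preceq V\preceq\rho V_0$, for any fixed positive definite $V_0$, to this case.

The risk of an estimator $\delta$ is
$$\mathfrak R(\theta,\delta)=\mathbb E_\theta\,(\delta-\theta)^\top D(\delta-\theta),$$
where $D$ is a fixed positive definite matrix, scaled so that $D\succeq I$. One estimator *dominates* another if its risk is never larger and is somewhere smaller. An estimator is *admissible* if none dominates it. We write $|\cdot|$ for the Euclidean norm and $\langle\theta\rangle=(1+|\theta|^2)^{1/2}$.

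### 2.2 Estimation of intervention effects

Let $\tau\in\mathbb R^J$ be the effects of $J$ interventions, and let $\hat\tau_{\mathcal O}$ be an observational estimate, which we treat as fixed. Following Liu et al. (2026), write its error as $\hat\tau_{\mathcal O}-\tau=\Psi\theta$. Here $\Psi$ is a known $J\times d$ matrix of rank $d$ with rows $\psi_j^\top$.

An experiment on intervention $j$ with standard error $\sigma$ gives an observation of the form above, with $x=\psi_j/\sigma$. An estimator $\delta$ of $\theta$ gives the estimator $\hat\tau_{\mathcal O}-\Psi\delta$ of $\tau$, and weighted squared error for $\tau$ is a quadratic loss for $\theta$. Thus $\delta=\hat\theta$ is full de-biasing and $\delta=0$ is the observational estimator. The choice $\Psi=I$ assumes nothing about the bias, and then $\hat\theta$ corresponds to using the experiments alone.

A **follow-up design** is the following special case with $\Psi=I$ and $\rho>1$. Every intervention first receives a pilot $\theta_j+\varepsilon_j$. The design then chooses interventions for follow-up one at a time, each at most once, and may stop at any point. A follow-up raises the precision of that intervention from $1$ to $\rho$. Every follow-up design is $\rho$-bounded.

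## 3 Proposed methods

### 3.1 Shrinkage under a known design

Adaptive sampling biases $\hat\theta-\theta$, but the score $M$ still has mean zero. We therefore express corrections to $\hat\theta$ in terms of the score.

**Lemma 3.1.** *Consider a $\rho$-bounded design, and let $h$ be a statistic with values in $\mathbb R^d$ such that*
$$\mathbb E_\theta\big(2h^\top M+|h|^2\big)\le-w(\theta)\quad\text{for all }\theta. \tag{1}$$
*Then $\delta=\hat\theta+\rho^{-2}D^{-1}Vh$ satisfies $\mathfrak R(\theta,\delta)\le\mathfrak R(\theta,\hat\theta)-\rho^{-2}w(\theta)$.*

If the design has a fixed pilot, Stein's (1981) identity provides a solution of (1).

**Proposition 3.1.** *Let $d\ge3$, and suppose that a $\rho$-bounded design begins by observing $\xi\sim N(\theta,I)$. Then $h=-(d-2)\xi/|\xi|^2$ satisfies (1) with $w(\theta)=(d-2)^2/(d+|\theta|^2)$.*

A general design has no such pilot. Already its second covariate may be a discontinuous function of the first outcome. We therefore solve (1) by duality.

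For a finite measure $\pi$ on $\mathbb R^d$, let $\mathbb E_\pi$ denote integration against $\pi(d\theta)P_\theta$, and put
$$u=\mathbb E_\pi(M\mid\text{data}),\qquad \mathcal I(\pi)=\mathbb E_\pi|u|^2 .$$
The smallest possible $\pi$-integral of the left side of (1) is $-\mathcal I(\pi)$, attained at $h=-u$. Under a fixed design, $\mathcal I(\pi)$ is the Fisher information of a Gaussian convolution of $\pi$, and the next lemma follows from Hardy's inequality. The lemma says that the bound holds for adaptive designs too.

**Lemma 3.2.** *Let $d\ge3$. There is $c=c(d,\rho)>0$ such that, for every $\rho$-bounded design and every finite measure $\pi$ with compact support,*
$$\mathcal I(\pi)\ge c\int\frac{\pi(d\theta)}{1+|\theta|^2}.$$

The proof follows the posterior as information arrives in continuous time, as in the stochastic proofs of functional inequalities by Eldan (2013) and Lehec (2013). The difficulty is that the design decides which directions are learned, and in what order. We introduce an auxiliary isotropic experiment and compare the two experiments along many monotone paths in a two-parameter filtration.

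**Theorem 3.1.** *Consider any $\rho$-bounded design.*

*(i) If $d\le2$, then $\hat\theta$ is admissible.*

*(ii) If $d\ge3$, there is an estimator $\delta$, which may depend on the design, such that*
$$\mathfrak R(\theta,\delta)\le\mathfrak R(\theta,\hat\theta)-c(\rho)\,\frac{d^2}{d+|\theta|^2}\quad\text{for all }\theta\in\mathbb R^d .$$
*The constant $c(\rho)>0$ depends only on $\rho$.*

The Appendix also proves two complements. First, the order of the gain is optimal: for $D=I$, no estimator gains more than $d/s^2$ on average over $\theta\sim N(0,s^2I)$. Second, the upper bound on $V$ cannot be dropped: in every dimension there is a two-stage design with $V\succeq I$ under which $\hat\theta$ is admissible.

The theorem also covers finite-horizon contextual bandits with finitely many actions per round, provided that $V$ is almost surely nonsingular and $\hat\theta$ has finite risk. Given $\omega$, only finitely many matrices $V$ are possible. For some $n$, the event that all the nonsingular ones lie between $I/n$ and $nI$ has positive probability, and it depends only on $\omega$. Applying the theorem on that event shows that $\hat\theta$ is inadmissible when $d\ge3$.

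### 3.2 Shrinkage from summary statistics

An analyst often receives only the final estimates and their nominal covariance. A **summary estimator** is a measurable function of $(\hat\theta,V)$, with the same function used for every design. It may depend on $d$, $\rho$ and $D$.

The pair $(\hat\theta,V)$ is equivalent to the likelihood function, so these are the estimators that obey the likelihood principle. They include the Bayes estimator for any fixed prior, and every James–Stein or empirical Bayes formula with $V^{-1}$ plugged in as the covariance.

**Theorem 3.2.** *(i) There is a universal constant $C_0$ with the following property. The summary estimator*
$$\delta=\hat\theta-\frac{\nu}{40\rho^2}\,\frac{D^{-1}V\hat\theta}{a+|\hat\theta|^2},\qquad a=C_0\rho^5d, \tag{2}$$
*satisfies*
$$\mathfrak R(\theta,\delta)\le\mathfrak R(\theta,\hat\theta)-\frac{\nu^2}{800\rho^2(a+|\theta|^2)}\quad\text{for all }\theta$$
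*in each of two cases:*

- *under every $\rho$-bounded design, if $d\ge5\rho^2$ and $\nu=d/\rho$;*
- *under every follow-up design, if $d\ge10\rho$ and $\nu=d/2$.*

*(ii) Let $d\le\rho/80$. If a summary estimator has risk at most that of $\hat\theta$ at every $\theta$ under every follow-up design, then it equals $\hat\theta$ almost surely under those designs.*

The range $3\le d\le\rho/80$ has no analogue for fixed designs. In this range, Proposition 3.1 gives a single estimator that dominates $\hat\theta$ under all follow-up designs, yet no estimator obeying the likelihood principle does so. This is consistent with the sufficiency of $(\hat\theta,V)$, because conditional expectations given $(\hat\theta,V)$ depend on the sampling rule.

Estimator (2) also reverses a familiar rule. For $D=I$, it shrinks an intervention more when that intervention has more data. This weighting cancels the leading effect of the sampling bias.

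## 4 Application

We illustrate the results with an exact calculation for campaign measurement. Take $\Psi=D=I$ and negligible observational variance. The estimator of Liu et al. (2026, Theorem 3.1), with its factor restricted to $[0,1]$, is then $(1-\hat\lambda)\hat\theta$, where
$$\hat\lambda=\min\{1,\operatorname{tr}(V^{-1})/|\hat\theta|^2\}.$$

Suppose that we follow up each campaign whose pilot discrepancy exceeds $s$, and that $\theta=(s,\dots,s)$. Put $\mu=(1-1/\rho)/\sqrt{2\pi}$ and $v=(1+1/\rho)/2$. The campaigns are independent, and
$$\mathbb E(\hat\theta_j-s)=-\mu,\qquad \mathbb E(\hat\theta_j-s)^2=\mathbb E\,V_{jj}^{-1}=v .$$
For $s\ge2\mu$, the law of large numbers gives $\hat\lambda\to v/(s^2-2s\mu+v)$ as $d\to\infty$. The loss divided by $d$ is bounded in $L^2$, so
$$\frac{\mathfrak R\{\theta,(1-\hat\lambda)\hat\theta\}}{\mathfrak R(\theta,\hat\theta)}\longrightarrow\frac{s^2}{s^2-2s\mu+v}.$$
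At $\rho=10$ and $s=1.5$ the limit is $1.306$.

This rule is not the Thompson sampling rule of Liu et al. It shows that their estimator cannot be combined safely with an arbitrary sampling rule. By contrast, with $2{,}583$ campaigns, the number in their study, estimator (2) dominates under every follow-up design with $\rho\le258$. The estimator of Proposition 3.1 does so for every $\rho$.

## 5 Discussion

Adaptive sampling with bounded information does not remove Stein's paradox, but it changes what is needed to exploit it. When follow-ups are much larger than pilots, relative to the number of interventions, final estimates and standard errors are not enough. Keeping the pilot estimates restores the classical threshold of three.

Several limitations remain. The guaranteed gain is small when $\rho$ is large, and we have not optimized the constants. For $3\le d<5\rho^2$ and no pilot, the estimator in Theorem 3.1 comes from a compactness argument and is not explicit. Over all $\rho$-bounded designs, we locate the critical dimension for summary estimators only between $\rho/80$ and $5\rho^2$. Unknown variances and non-Gaussian outcomes are not covered.

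# Appendix

## A Proofs of Lemmas and Theorems

Write $e=\hat\theta-\theta$. The partial sums of $M$ form a martingale with conditionally Gaussian increments. Hence a $\rho$-bounded design satisfies
$$\mathbb E_\theta M=0,\qquad \mathbb E_\theta MM^\top=\mathbb E_\theta V,\qquad \mathbb E_\theta\exp(b^\top M)\le\exp(\rho|b|^2/2)\quad(b\in\mathbb R^d).$$
Integrating the last bound over $b\sim N(0,I/(2\rho))$ gives the first of the following inequalities, and $V\succeq I$ gives the others:
$$\mathbb E_\theta\exp\{|M|^2/(4\rho)\}\le2^{d/2},\qquad |e|^2\le e^\top M\le|M|^2. \tag{3}$$

### Proof of Lemma 3.1

The loss of $\delta$ minus the loss of $\hat\theta$ is $2\rho^{-2}h^\top M+\rho^{-4}h^\top VD^{-1}Vh$. Since $VD^{-1}V\preceq\rho^2I$, this is at most $\rho^{-2}(2h^\top M+|h|^2)$. $\square$

### Proof of Proposition 3.1

The martingale property gives $\mathbb E_\theta(M\mid\xi)=\xi-\theta$. By Stein's identity,
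$$\mathbb E_\theta(2h^\top M+|h|^2)=\mathbb E_\theta(2\operatorname{div}h+|h|^2)=-(d-2)^2\,\mathbb E_\theta|\xi|^{-2}.$$
Jensen's inequality gives $\mathbb E_\theta|\xi|^{-2}\ge1/(d+|\theta|^2)$. $\square$

### Proof of Lemma 3.2

Constants $c,C>0$ depend only on $d$ and $\rho$. Until the end of Step 6, $\pi\neq0$ has a smooth, compactly supported density $f$.

Let $a_k$ be the $\pi$-mass of the cube $k+[0,1)^d$, for $k\in\mathbb Z^d$. Put
$$q=\frac d{d-2}\in(1,3],\qquad N=\sup_{s>0}s^q\,\#\{k:a_k>s\}.$$
Steps 1–5 prove the weak-type Sobolev inequality
$$\mathcal I(\pi)\ge cN^{1/q}. \tag{4}$$

Both sides of (4) are homogeneous of degree one in $\pi$. Set $R=\sqrt{2\rho d}$ and $s_0=10(1+4R)^d$, and multiply $\pi$ by a constant so that $n_0=\#\{k:a_k>s_0\}$ satisfies $s_0^qn_0\ge N/2$. Then $N\ge1$ and $n_0\ge cN$. Integrating the bound $\#\{k:a_k>s\}\le Ns^{-q}$ gives
$$\sum_{a_k>s}a_k\le CNs^{1-q},\qquad \sum_{a_k\le1}a_k^4\le CN. \tag{5}$$

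**Step 1: a two-parameter filtration.** Embed the experiment in continuous time. For $t\in(i-1,i]$, let $x_t=x_i$ and observe $dy_t=x_t^\top\theta\,dt+dW_t$, so that $Y_i=y_i-y_{i-1}$. Put
$$V_t=\int_0^tx_sx_s^\top ds,\qquad M_t=\int_0^tx_s\,dW_s .$$
The added Brownian bridges do not change the posterior at time $T$.

Introduce also the auxiliary observations $\xi_\lambda=\lambda\theta+B_\lambda$, where $B$ is an independent $d$-dimensional Brownian motion. Below, $\sigma\le T$ always denotes a stopping time of the filtration generated by $(\omega,y)$. Let $\mathcal F_{\sigma,\lambda}$ be generated by $\omega$, by $y$ up to time $\sigma$, and by $\xi$ up to time $\lambda$.

Let $Q$ denote integration against $d\theta\,P_\theta$, which corresponds to the flat prior. Suppose that $\lambda>0$ or $\sigma=T$. Then $Q$ is $\sigma$-finite on $\mathcal F_{\sigma,\lambda}$, and the conditional law of $\theta$ is Gaussian with covariance
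$$\Sigma=(V_\sigma+\lambda I)^{-1}.$$
Its mean equals $\theta+\Sigma(M_\sigma+B_\lambda)$. Define
$$m_{\sigma,\lambda}=Q\{f(\theta)\mid\mathcal F_{\sigma,\lambda}\},\qquad g_{\sigma,\lambda}=Q\{\nabla f(\theta)\mid\mathcal F_{\sigma,\lambda}\}.$$

By Gaussian integration by parts, the conditional covariance of $\theta$ and $f(\theta)$ is $\Sigma g$. We use the filtering equation (Liptser and Shiryaev, 2001, Chapter 8). It states that the posterior mean of $f(\theta)$ is a stochastic integral against the innovation Brownian motion, whose integrand is the posterior covariance of $f(\theta)$ and the observed drift. We apply it conditionally on the initial $\sigma$-field, where $Q$ becomes a probability measure. Thus $m$ is a bounded martingale in each parameter, with quadratic variations $(x_t^\top\Sigma g)^2dt$ and $|\Sigma g|^2d\lambda$ respectively.

Fix a $C^2$ function $\Phi$ that vanishes on $[0,1]$, with $0\le\Phi''\le2\cdot\mathbf 1_{[1,2]}$ and $\int\Phi''=1$. Then $(m-2)_+\le\Phi(m)\le(m-1)_+$. Put
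$$H(\sigma,\lambda)=Q\,\Phi(m_{\sigma,\lambda}).$$
By Jensen's inequality, $H$ is nondecreasing in both arguments. For $0<\lambda<\lambda'$, Itô's formula gives
$$H(T,\lambda)-H(0,\lambda)=\tfrac12\,Q\int_0^T\big\{\Phi''(m)\,(x_t^\top\Sigma g)^2\big\}_{t,\lambda}\,dt, \tag{6}$$
$$H(\sigma,\lambda')-H(\sigma,\lambda)=\tfrac12\int_\lambda^{\lambda'}Q\big\{\Phi''(m)\,|\Sigma g|^2\big\}_{\sigma,r}\,dr. \tag{7}$$
The subscripts show where $m$, $g$ and $\Sigma$ are evaluated.

**Step 2: a bound on level sets.** Let $0<\lambda\le1$, and let $\Gamma\ge0$ be a random variable with $\sup_\theta\mathbb E_\theta\Gamma^8\le C$. We claim that
$$Q\big\{Q(f\Gamma\mid\mathcal F_{\sigma,\lambda})-1\big\}_+\le CN. \tag{8}$$

By Jensen's inequality we may take $\sigma=T$. Write $\mathcal F=\mathcal F_{T,\lambda}$ and $f=f_0+f_1$, where $f_0$ is the restriction of $f$ to the cubes with $a_k\le1$. By (5), $Q(f_1\Gamma)\le CN$.

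Let $\bar f_0$ be the convolution of $f_0$ with $\exp(-|\cdot|)$. Since $I\preceq\Sigma^{-1}\preceq(\rho+1)I$, and the conditional mean is within $|M|+|B_\lambda|$ of $\theta$,
$$Q(f_0\mid\mathcal F)\le C\exp(|M|+|B_\lambda|)\,\bar f_0(\theta).$$
Hölder's inequality and (3) now give
$$Q\big[\{Q(f_0\Gamma\mid\mathcal F)\}^4\big]\le Q\big[f_0\Gamma^4\{Q(f_0\mid\mathcal F)\}^3\big]\le C\int f_0\bar f_0^{\,3}\le C\sum_{a_k\le1}a_k^4\le CN .$$
The third inequality uses Hölder's and Young's inequalities on $\mathbb Z^d$. Since $(y_1+y_0-1)_+\le y_1+y_0^4$ for $y_0,y_1\ge0$, this proves (8).

Taking $\Gamma=1$ gives $H(\sigma,\lambda)\le CN$. Taking $\Gamma=2$ gives $Q(m_{\sigma,\lambda}\ge1)\le CN$. Combining the latter with (8) for a general $\Gamma$ gives
$$Q\big(f\Gamma;\ m_{\sigma,\lambda}\ge1\big)\le CN. \tag{9}$$

**Step 3: a bound on the gradient.** We claim that there is a constant $\bar\lambda\in(0,1]$ such that, for all $0<\lambda\le\bar\lambda$ and all $\sigma$,
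$$Q\big\{\Phi''(m)|g|^2\big\}_{\sigma,\lambda}\le C\{\mathcal I(\pi)+\lambda N\}. \tag{10}$$

Write $\mathcal F=\mathcal F_{\sigma,\lambda}$ and $B=B_\lambda$. Gaussian integration by parts gives $g=-Q\{f\,(M_\sigma+B)\mid\mathcal F\}$. The process $M_t$ remains a martingale given $\theta$ and the auxiliary path, so
$$g=-Q\{f\,(M+B)\mid\mathcal F\}. \tag{11}$$

Let $\ell=\exp(B^\top e-\lambda|e|^2/2)$. Reweighting by $\ell$ preserves the joint law of $\theta$ and the original data. It also turns $\xi$, up to time $\lambda$, into a Brownian motion with drift $\hat\theta$, which is conditionally independent of $\theta$ given those data. Hence
$$Q(f\ell M\mid\mathcal F)=Q(f\ell u\mid\mathcal F),\qquad Q(f\ell|u|^2)=\mathcal I(\pi).$$
Substituting in (11),
$$g=-Q(f\ell u\mid\mathcal F)-Q\big[f\,\{B+(1-\ell)M\}\mid\mathcal F\big]. \tag{12}$$

Put
$$\Gamma=\big(1+|M|+\lambda^{-1/2}|B|+\lambda^{-1/2}|\ell-1|\big)^4 .$$
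Given $\theta$ and the original data, $\ell$ is lognormal, and the conditional mean of $|\ell-1|^{32}$ is at most $C(\lambda|e|^2)^{16}\exp(C\lambda|e|^2)$. By (3), $\sup_\theta\mathbb E_\theta\Gamma^8\le C$ if $\bar\lambda$ is small enough.

Work on the event $\{m\le2\}$, and consider two cases.

If $Q(f|\ell-1|\mid\mathcal F)\le1$, then $Q(f\ell\mid\mathcal F)\le3$. The Cauchy–Schwarz inequality applied to both terms of (12) gives
$$|g|^2\le6\,Q(f\ell|u|^2\mid\mathcal F)+4\lambda\,Q(f\Gamma\mid\mathcal F).$$

If $Q(f|\ell-1|\mid\mathcal F)>1$, then (11) gives
$$|g|\le Q(f|M+B|\mid\mathcal F)\,Q(f|\ell-1|\mid\mathcal F)\le\lambda^{1/2}\{Q(f\Gamma^{1/4}\mid\mathcal F)\}^2 .$$
Hölder's inequality then gives $|g|^2\le8\lambda\,Q(f\Gamma\mid\mathcal F)$.

Integrating over $\{1\le m\le2\}$ and using (9) proves (10).

**Step 4: the endpoints.** Let $E$ be the event that $\hat\theta$ lies within distance $R$ of a cube with $a_k>s_0$. Markov's inequality gives
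$$P_\theta(|e|\le R)\ge\tfrac12,\qquad Q(|e|\le R\mid\mathcal F_{T,0})\ge\tfrac12 .$$
The first bound implies $Q(f;E)\ge s_0n_0/2$. The second implies $Q(E)\le2(1+4R)^dn_0$. Therefore
$$H(T,\lambda)\ge H(T,0)\ge Q(f;E)-2Q(E)\ge n_0\ge cN .$$

At time zero, $m_{0,\lambda}$ is an average of $f$ against a Gaussian density with covariance $I/\lambda$. Separate the cubes with $a_k\le s$ from the rest. By (5), for $\lambda\le1$,
$$m_{0,\lambda}\le Cs+C\lambda^{d/2}Ns^{1-q}.$$
Choose $s$ so that the first term is $1/2$. Then choose $\lambda_0=cN^{-2/d}\le\bar\lambda$ so that the second term is at most $1/2$ for $\lambda\le\lambda_0$. For these $\lambda$ we have $H(0,\lambda)=0$, and (6) gives
$$Q\int_0^T\big\{\Phi''(m)(x_t^\top\Sigma g)^2\big\}_{t,\lambda}\,dt\ge cN. \tag{13}$$

**Step 5: comparison along monotone paths.** Put $\lambda_k=2^{-k}\lambda_0$, and suppose that $\mathcal I(\pi)\le\lambda_KN$ for some integer $K\ge1$. We show that $K\le C$. This proves (4), because $\lambda_KN=c2^{-K}N^{1/q}$.

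For $1\le k\le K$ and $0\le s\le d$, define
$$\gamma_k(t)=\lambda_k^{1/2}\operatorname{tr}(V_t+\lambda_kI)^{-1/2},\qquad \sigma_k(s)=T\wedge\inf\{t:\gamma_k(t)\le s\}.$$
The clock $\gamma_k$ decreases from $d$ at the rate
$$-\gamma_k'(t)=\tfrac12\lambda_k^{1/2}\,x_t^\top(V_t+\lambda_kI)^{-3/2}x_t .$$
Since $\lambda/(v+\lambda)$ is nondecreasing in $\lambda$ for $v\ge0$, we have $\gamma_{k+1}\le\gamma_k$. Consequently
$$\sigma_{k+1}(s)\le\sigma_k(s). \tag{14}$$

Let $\lambda\in[\lambda_k,\lambda_{k-1}]$. The Cauchy–Schwarz and Hölder inequalities in an eigenbasis of $V_t$ give
$$(x_t^\top\Sigma g)^2\le(x_t^\top\Sigma^{3/2}x_t)(g^\top\Sigma^{1/2}g)\le-2\lambda_k^{-1/2}\gamma_k'(t)\,|g|^{3/2}|\Sigma g|^{1/2}.$$
Insert this in (13) and change variables to $s=\gamma_k(t)$:
$$cN\le\lambda_k^{-1/2}\int_0^dQ\big\{\Phi''(m)\,|g|^{3/2}|\Sigma g|^{1/2}\big\}_{\sigma_k(s),\lambda}\,ds .$$
By our supposition, the right side of (10) is at most $C\lambda_kN$. Hölder's inequality therefore gives
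$$cN\le\lambda_k^{-1/2}(\lambda_kN)^{3/4}\Big[\int_0^dQ\big\{\Phi''(m)|\Sigma g|^2\big\}_{\sigma_k(s),\lambda}\,ds\Big]^{1/4}.$$
So the integral in brackets is at least $cN/\lambda_k$. Integrating over $\lambda\in[\lambda_k,\lambda_{k-1}]$ and using (7),
$$cN\le\int_0^d\big\{H(\sigma_k(s),\lambda_{k-1})-H(\sigma_k(s),\lambda_k)\big\}\,ds .$$

By (14), $H(\sigma_{k+1}(s),\lambda_k)\le H(\sigma_k(s),\lambda_k)$. The sum of the right sides over $k=1,\dots,K$ is therefore at most $d\,H(T,\lambda_0)$, which is at most $CN$ by Step 2. Hence $K\le C$, and (4) follows.

**Step 6: from (4) to the lemma.** The $j$th largest cube mass is at most $(N/j)^{1/q}$. A ball of radius $r\ge1$ meets at most $Cr^d$ cubes, so (4) gives
$$\pi(|\theta|\le r)\le Cr^2\,\mathcal I(\pi). \tag{15}$$

We sum this bound over scales by a smooth localization. Let $L=\log\langle\theta\rangle$, and let $\psi$ be smooth, compactly supported and equal to $1$ on $[-1,1]$, with $\psi\ge0$. For $\eta\in(0,1]$ and $s\in\mathbb R$, put $\chi_s(\theta)=\psi\{\eta(L-s)\}^2$. Write $\Lambda=\int\langle\theta\rangle^{-2}d\pi$. Applying (15) to $\chi_s\pi$ gives
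$$\mathcal I(\chi_s\pi)\ge c\int_{|L-s|\le1}\langle\theta\rangle^{-2}d\pi,\qquad\text{and hence}\qquad \int\mathcal I(\chi_s\pi)\,ds\ge c\Lambda .$$

For an upper bound, let $\theta'$ be a conditionally independent copy of $\theta$ given the data, under $\pi$. Use primes for quantities evaluated at $\theta'$. With $\bar\chi=\mathbb E_\pi(\chi\mid\text{data})$,
$$\mathcal I(\chi\pi)=\mathbb E_\pi\frac{|\mathbb E_\pi(\chi M\mid\text{data})|^2}{\bar\chi},$$
$$\mathbb E_\pi(\chi M\mid\text{data})=\bar\chi u+\tfrac12\mathbb E_\pi\{(\chi-\chi')(M-M')\mid\text{data}\}.$$
Factor $\chi-\chi'=(\sqrt\chi-\sqrt{\chi'})(\sqrt\chi+\sqrt{\chi'})$ and apply the Cauchy–Schwarz inequality:
$$\mathcal I(\chi\pi)\le2\,\mathbb E_\pi(\chi|u|^2)+2\,\mathbb E_\pi\big\{(\sqrt\chi-\sqrt{\chi'})^2|M-M'|^2\big\}.$$
Moreover,
$$\int\chi_s\,ds\le\frac C\eta,\qquad \int\big(\sqrt{\chi_s}-\sqrt{\chi_s'}\big)^2ds\le C\eta\,|L-L'|^2,\qquad |M-M'|\le\rho|\theta-\theta'| .$$
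It follows that
$$c\Lambda\le C\eta^{-1}\mathcal I(\pi)+C\eta\,\mathbb E_\pi\big(|L-L'|^2|\theta-\theta'|^2\big).$$

By symmetry, at the cost of a factor of two, we may restrict the last expectation to $\{|\theta'-\hat\theta|\le|\theta-\hat\theta|\}$. On that event,
$$|\theta-\theta'|\le2|M|,\qquad |L-L'|\le\frac{2|M|(1+2|M|)}{\langle\theta\rangle}.$$
By (3), the expectation is at most $C\Lambda$. Taking $\eta$ to be a small constant gives $\Lambda\le C\mathcal I(\pi)$.

It remains to remove the smoothness assumption. With $S=\sum_ix_iY_i$ and $p_\theta=\exp(\theta^\top S-\theta^\top V\theta/2)$,
$$\mathcal I(\pi)=\mathbb E_0\frac{\big|\int(S-V\theta)\,p_\theta\,d\pi\big|^2}{\int p_\theta\,d\pi}.$$
Along mollifications of a compactly supported $\pi$, the integrand converges pointwise and is bounded by $C_\pi\exp(C_\pi|S|)$. This bound is integrable by (3), so dominated convergence completes the proof. $\square$

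### Proof of Theorem 3.1

**Part (i).** We use the method of Blyth (1951), in the form given by Brown and Hwang (1982). Let $\pi$ have density $f=\varphi^2$, with $\varphi$ smooth and compactly supported. Integration by parts gives $u=-\mathbb E_\pi(\nabla\log f\mid\text{data})$. Hence
$$\mathbb E_\pi|V^{-1}u|^2\le4\int|\nabla\varphi|^2\,\mathbb E_\theta\|V^{-1}\|^2\,d\theta. \tag{16}$$

Suppose that the risk of $\delta$ never exceeds that of $\hat\theta$, and put $b=\delta-\hat\theta$. Then
$$0\ge\int\{\mathfrak R(\theta,\delta)-\mathfrak R(\theta,\hat\theta)\}\,d\pi=\mathbb E_\pi\big(b^\top Db+2b^\top DV^{-1}u\big). \tag{17}$$
By the Cauchy–Schwarz inequality, $\mathbb E_\pi b^\top Db\le4\|D\|\,\mathbb E_\pi|V^{-1}u|^2$. For $d\le2$, we can take $\varphi=1$ on the unit ball with $\int|\nabla\varphi|^2$ arbitrarily small. Thus $b=0$ almost surely.

**The two complements.** The bound (16) and the equality in (17) also hold for $\pi=N(0,s^2I)$, for any $\delta$ with finite integrated risk. For $D=I$ they bound the average gain by $\mathbb E_\pi|u|^2\le d/s^2$.

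Next, observe $\xi\sim N(\theta,I)$ and choose a second stage so that $V=(1+|\xi|^d)I$. Then $\int\mathbb E_\theta\|V^{-1}\|^2d\theta<\infty$. Replacing $\varphi$ by $\varphi(\cdot/r)$ makes (16) tend to zero as $r\to\infty$. The argument for part (i) then shows that $\hat\theta$ is admissible, whatever the dimension.

**Part (ii).** For $d\ge5\rho^2$ the claim follows from Theorem 3.2(i), which is proved independently below. For each $\rho$, only finitely many dimensions remain. By Lemma 3.1, it therefore suffices to solve (1) with $w=\frac12c\langle\theta\rangle^{-2}$, where $c$ is the constant in Lemma 3.2. We use the duality of Stein (1955) and Farrell (1968).

Put $r_\theta(h)=\mathbb E_\theta|h+M|^2-\mathbb E_\theta|M|^2$, which is convex in $h$. Let $\Theta$ be a finite set containing $0$, and suppose that no bounded $h$ satisfies $r_\theta(h)<-w(\theta)$ for all $\theta\in\Theta$. The separating hyperplane theorem then gives a probability measure $\pi$ on $\Theta$ such that
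$$\int r_\theta(h)\,d\pi\ge-\int w\,d\pi\quad\text{for all bounded }h.$$
The infimum of the left side is $-\mathcal I(\pi)$. By Lemma 3.2 this is at most $-2\int w\,d\pi$, a contradiction.

The sets $\mathcal C_\theta=\{h\in L^2(P_0):r_\theta(h)\le-w(\theta)\}$ thus have the finite intersection property. They are convex, and closed by Fatou's lemma because $P_\theta\ll P_0$. Hence they are weakly closed. The set $\mathcal C_0$ is bounded and therefore weakly compact. So some $h$ belongs to every $\mathcal C_\theta$. $\square$

### Proof of Theorem 3.2(i)

We first check that $\mathbb E_\theta e^\top M\ge\nu$. For any $\rho$-bounded design,
$$\mathbb E_\theta e^\top M\ge\mathbb E_\theta|M|^2/\rho\ge d/\rho .$$
In a follow-up design, the decision to follow up $j$ is made before its follow-up noise is seen. Hence
$$\mathbb E_\theta e_jM_j\ge\mathbb E\min\Big\{\varepsilon_j^2,\frac{\varepsilon_j^2+\rho-1}{\rho}\Big\}\ge\mathbb E\min(\varepsilon_j^2,1)>\frac12 .$$
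In both cases we also have $\nu\ge5\rho$ and $\nu\ge d/(2\rho)$.

Put $A=a+|\hat\theta|^2$, $A_0=a+|\theta|^2$ and $v=\theta/\sqrt{A_0}$. Using $|\theta+\hat\theta|^2\le2(A+A_0)$, the inequality $xy\le(x^2+y^2)/2$, and $|e|^2\le e^\top M$, we obtain
$$\frac{M^\top\hat\theta}A-\frac{M^\top\theta}{A_0}=\frac{M^\top e}A-\frac{(M^\top\theta)\,(\theta+\hat\theta)^\top e}{AA_0}\ge\frac{M^\top e}{2A}-(M^\top v)^2\Big(\frac1A+\frac1{A_0}\Big).$$
Since $\mathbb E_\theta M=0$ and $\mathbb E_\theta(M^\top v)^2\le\rho$, it follows that
$$A_0\,\mathbb E_\theta\frac{M^\top\hat\theta}A\ge\frac\nu2-2\rho-\frac32\,\mathbb E_\theta\Big(|M|^2\Big|\frac{A_0}A-1\Big|\Big).$$

Now $|\log(A_0/A)|\le|e|/\sqrt a$. By (3) and Jensen's inequality, $\mathbb E_\theta\exp\{|M|^2/(4\rho d)\}\le\sqrt2$. The last term above is therefore at most
$$C\rho d\sqrt{\rho d/a}=\frac{Cd}{\rho\sqrt{C_0}},$$
with $C$ universal. For large $C_0$, this is at most $\nu/20$, and also $\mathbb E_\theta(A_0/A)\le2$.

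Since $\nu/2-2\rho\ge\nu/10$, we obtain $\mathbb E_\theta(M^\top\hat\theta/A)\ge\nu/(20A_0)$. For $h=-\nu\hat\theta/(40A)$,
$$\mathbb E_\theta(2h^\top M+|h|^2)\le-\frac{\nu^2}{400A_0}+\frac{\nu^2}{800A_0}=-\frac{\nu^2}{800A_0}.$$
Lemma 3.1 completes the proof. $\square$

### Proof of Theorem 3.2(ii)

By Theorem 3.1(i), we may assume that $d\ge3$. Constants now depend only on $d$, $\rho$ and $D$.

Let $F$ be the set of interventions that are followed up. For the given summary estimator, write $V^{-1}D(\delta-\hat\theta)=h^0_F(\hat\theta)$.

Any rule that chooses follow-ups using the noise variables revealed so far is, at each fixed $\theta$, a valid follow-up design. Under such a rule the law of $(F,e,M)$ does not depend on $\theta$. The hypothesis therefore gives, for every such rule and every $\theta$,
$$\mathbb E\big\{2h^0_F(\theta+e)^\top M+c\,|h^0_F(\theta+e)|^2\big\}\le0. \tag{18}$$
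Rules with $F$ fixed show that $\mathbb E|h_F^0(\theta+e)|^2\le C$. So the integrals of $|h^0_F|^2$ over unit cubes are uniformly bounded.

**Step 1: smoothing.** Let $\kappa$ be a Schwartz probability density whose Fourier transform is supported in the ball of radius $\eta$. We will choose $\eta\le1$ small. Put $h_F=h_F^0*\kappa$. Averaging (18) over translations gives
$$\mathbb E\big\{2h_F(\theta+e)^\top M+c\,(|h^0_F|^2*\kappa)(\theta+e)\big\}\le0. \tag{19}$$
By Jensen's inequality, $|h^0_F|^2*\kappa\ge|h_F|^2$.

Write $h=h_\emptyset$, $A_{ij}=-\partial_jh_i$ and $\Delta_F=h_F-h$. Let $U$ be the vector of all entries of $A$ and of all the $\Delta_F$.

It suffices to prove that $U=0$. In that case all the $h_F$ equal one constant vector, so the first term of (19) has mean zero. This forces $h_F^0=0$ almost everywhere, for every $F$.

Let $X$ be uniform on $[-1,1]^d$, and define the translation-invariant norms
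$$\|G\|_t=\sup_z\mathbb E|G(z+tX)|,\qquad t>0.$$
The function $U$ is bounded, and its spectrum lies in the ball of radius $\eta$. So $\nabla U$ is the convolution of $U$ with a kernel of $L^1$ norm at most $C\eta$. This gives Bernstein's inequality
$$\|\nabla U\|_t\le C\eta\|U\|_t .$$

**Step 2: linearization.** Write
$$h_F(\theta+e)=h(\theta)-A(\theta)e+\Delta_F(\theta)+r_F(\theta,e).$$
Taylor's formula with integral remainder gives $\|r_F(\cdot,e)\|_t\le C(|e|+|e|^2)\|\nabla U\|_t$.

Generate all pilot and follow-up noise in advance. Let $(e^F,M^F)$ be the value of $(e,M)$ when the follow-up set is $F$, and put
$$\mathcal E(\theta)=\sum_F\mathbb E\,|r_F(\theta,e^F)|\,|M^F|,\qquad\text{so that}\qquad\|\mathcal E\|_t\le C\eta\|U\|_t .$$
Since $\mathbb EM=0$, (19) implies, for every rule and every $\theta$,
$$\mathbb E(M^\top Ae)-\mathbb E(\Delta_F^\top M)+\mathcal E\ge c\,\mathbb E|h_F(\theta+e)|^2\ge0. \tag{20}$$
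Applying the same rule to the negated noise changes the law of $(F,e,M)$ to that of $(F,-e,-M)$. Averaging (20) over the two rules gives
$$\mathbb E(M^\top Ae)+\mathcal E\ge0. \tag{21}$$

**Step 3: choice of sampling rules.** Put $P=\operatorname{tr}A+\mathcal E$. The rule with no follow-ups shows that $P\ge0$. We use three further types of rule.

(a) Follow up only $j$, and do so when $\varepsilon_j^2<1$; or use the complementary condition. Then
$$\mathbb E(M^\top Ae)=\operatorname{tr}A\pm(1-1/\rho)\,\mathbb E(1-\varepsilon_j^2)_+\,A_{jj}.$$
By (21), $|A_{jj}|\le CP$.

(b) Fix $a,b\in\{-1,1\}^d$. Follow up a uniformly random set $\mathcal S$ of $k=\lfloor d/2\rfloor$ interventions, and let $\zeta$ be the sign of $\sum_{i\in\mathcal S}a_iM_i$. Then follow up each $j\notin\mathcal S$ for which $\zeta b_j\varepsilon_j<0$.

Condition on $\mathcal S$. For $i\in\mathcal S$ and $j\notin\mathcal S$,
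$$\mathbb E(M_i\zeta)=a_i\sqrt{\frac{2\rho}{\pi k}},\qquad \mathbb E(e_j\mid\zeta)=\zeta b_j\frac{1-1/\rho}{\sqrt{2\pi}},$$
$$\mathbb E(M_j\mid\zeta)=0,\qquad \mathbb E(M_je_j\mid\zeta)=1 .$$
Given $\zeta$, the coordinates outside $\mathcal S$ are independent of each other and of those in $\mathcal S$. So $\mathbb E(Me^\top)$ has unit diagonal, and its only nonzero off-diagonal entries are
$$\mathbb E(M_ie_j)=\frac{a_ib_j(\rho-1)}{\pi\sqrt{\rho k}},\qquad i\in\mathcal S,\ j\notin\mathcal S .$$
Averaging over $\mathcal S$ gives
$$\mathbb E(M^\top Ae)=\operatorname{tr}A+\beta\sum_{i\ne j}a_ib_jA_{ij},\qquad \beta=\frac{k(d-k)}{d(d-1)}\cdot\frac{\rho-1}{\pi\sqrt{\rho k}} .$$
Because $\rho\ge80d$, we have $\beta^2\ge(\rho-2)/(8\pi^2d)>1$. By (21) and bilinearity,
$$\Big|\sum_{i\ne j}a_ib_jA_{ij}\Big|\le\frac P\beta\quad\text{for all }a,b\in[-1,1]^d. \tag{22}$$

(c) Follow up a fixed set $F$ or nothing, according to the sign of $\varepsilon_i$ or of $-\varepsilon_i$. The second expectation in (20) is then $\pm(\Delta_F)_i/\sqrt{2\pi}$. Hence $|\Delta_F|\le C(|A|+\mathcal E)$.

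Together, (a)–(c) give the pointwise bound
$$|U|\le C(P+\mathcal E)=C(\operatorname{tr}A+2\mathcal E). \tag{23}$$

**Step 4: decay.** Let $t\ge1$. Fix a smooth, compactly supported $w\ge0$ with $w\ge1$ on $[-1,1]^d$. Integrate (23) against $t^{-d}w\{(\theta-z)/t\}$, integrate $\operatorname{tr}A=-\operatorname{div}h$ by parts, and take the supremum over $z$:
$$\|U\|_t\le Ct^{-1}\|h\|_t+C\eta\|U\|_t .$$

Let $\phi$ be the standard Gaussian density. With no follow-ups, (20) gives $|h|^2*\phi\le CP$. Since $t\ge1$,
$$\|h\|_t^2\le\big\||h|^2\big\|_t\le C\big\||h|^2*\phi\big\|_t\le C\|U\|_t .$$
For small $\eta$, these two inequalities give $\|U\|_t\le Ct^{-2}$. As $U$ is bounded,
$$\Omega=\sup_{t>0}t^2\|U\|_t<\infty .$$

**Step 5: a monotonicity formula.** Fix $z$ and define
$$G(t)=-t\,\mathbb E\sum_i\operatorname{sign}(X_i)\,h_i(z+tX),\qquad y(t)=t^2\,\mathbb E|U(z+tX)| .$$
Integration by parts in $X_i$ gives
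$$G(t)=t^2\,\mathbb E\sum_i(1-|X_i|)\,A_{ii}(z+tX).$$
In particular, $|G|\le Cy\le C\Omega$. Differentiating the definition of $G$ and using this identity gives
$$tG'(t)=t^2\,\mathbb E\Big\{\operatorname{tr}A+\sum_{i\ne j}\operatorname{sign}(X_i)X_jA_{ij}\Big\},$$
where $A$ is evaluated at $z+tX$.

By (22), the expression in braces is at least $(1-1/\beta)P-\mathcal E$. Since $\beta>1$, (23) yields
$$tG'(t)\ge c\,y(t)-C\eta\Omega\ge c'|G(t)|-C\eta\Omega. \tag{24}$$

If $G(t)>C\eta\Omega/c'$ at some $t$, then (24) makes $G$ unbounded as $t\to\infty$. If $G(t)<-C\eta\Omega/c'$ at some $t$, then it makes $G$ unbounded as $t\to0$. Since $G$ is bounded, $|G|\le C'\eta\Omega$ everywhere.

Now integrate the first inequality in (24) over $[t,2t]$ with respect to $ds/s$. On this interval $y(s)\ge2^{-d}y(t)$, so $y(t)\le C''\eta\Omega$. Taking the supremum over $z$ and $t$ gives $\Omega\le C''\eta\Omega$.

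The constant $C''$ does not depend on $\eta$. For small $\eta$ we conclude that $\Omega=0$, and hence $U=0$. $\square$
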